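# THE MINIMAX REGRET OF EX-ANTE ADMISSION WITH UNKNOWN PRIORITIES AND UNKNOWN GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller repeatedly admits a subset of $M$ devices to a unit-capacity resource. Admitted devices become active independently, and the active device of highest priority is served. We study the case in which the priority order, the activation probabilities and the mean rewards are all unknown. This is also the unconstrained assortment bandit for the random consideration set choice model. For time-invariant activation probabilities bounded away from one and rewards in $[0,1]$, we prove that the minimax regret over $T\ge M$ slots is
$$\widetilde\Theta\big(\min\{M^{2/5}T^{3/5},\;M^{3/4}T^{1/2}\}\big).$$
The two regimes meet at $T=M^{7/2}$. The lower bound holds even with known rewards. The matching algorithm needs no gap condition and no lower bound on the activation probabilities, and its only optimization step is linear programming. With a known order, the regret drops to $\widetilde O(\sqrt{MT})$. A hidden order therefore has a polynomial price, caused by the confounding of low priority with low activation.

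## 1 INTRODUCTION

Bandit problems with subset actions often turn on how the chosen items displace one another. In *ex-ante admission* (Anonymous, 2027), a controller admits devices before their demands are realized, and a hidden priority order decides which one is served. Each slot is a random consideration set (RCS) choice (Manzini & Mariotti, 2014; Gallego & Li, 2024). Learning whom to admit is thus the same problem as learning an RCS assortment.

Anonymous (2027) observed that much of the order can be left unresolved, and proposed probing only those pairs that may affect the decision. Their comparator requires known gate probabilities. Their upper bound contains the number of probes, and their lower bound concerns a single pair of devices.

Unknown gates create a new difficulty. A device that is seldom served may have low priority, or it may seldom be active. The controller can separate these explanations only by changing the admitted set, and the most informative changes discard the most reward. This leads to our question: *What does a hidden priority order cost when the activation probabilities must be learned with it?*

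We answer it up to logarithmic factors, for every number of devices and every horizon $T\ge M$. We assume time-invariant activation probabilities bounded away from one, bounded rewards, and no constraint on the admitted set. The answer reflects three ways of locating a device. The controller can remove valuable devices, remove nearly indifferent devices, or remove the device itself and watch its competitors. The first experiment is costly. The second is the best cheap experiment at short horizons, and the third at long horizons. Appendix A discusses earlier work and the sources of our tools.

The contributions are as follows. *1)* We prove a lower bound of order $\min\{M^{2/5}T^{3/5},M^{3/4}T^{1/2}\}$ from one family of instances that limits all three experiments. *2)* We combine the experiments into a gradient estimator and obtain an algorithm with matching regret. *3)* We show that revealing the order reduces the regret to $\widetilde O(\sqrt{MT})$. Hiding it costs a factor of at least $\min\{(T/M)^{1/10},M^{1/4}\}$, up to logarithms.

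## 2 SYSTEM MODEL AND PROBLEM FORMULATION

There are $M\ge2$ devices and $T\ge M$ slots. In each slot, device $j$ has a demand with probability $p_j$ and passes its gate with probability $\gamma_j$, independently of everything else. It is *active* with probability $a_j=p_j\gamma_j$.

The controller chooses $A_t\subseteq[M]$. The served device $I_t$ is the highest active member of $A_t$ in a fixed order $\succ$. If there is none, then $I_t=0$, and we rank this outcome last. The controller observes $I_t$ and a reward $X_t\in[0,1]$, drawn independently from a fixed law with mean $\theta_{I_t}$. The reward is zero when $I_t=0$.

The controller knows $M$, $T$ and a constant $\bar a\in[1/2,1)$ with $a_j\le\bar a$ for all $j$. It does not know $\succ$, $a$ or $\theta$. Anonymous (2027) also reveal $p$ and the demands of admitted devices. Our algorithm uses neither, and our lower bound has $p_j=1$, so both bounds hold with or without this information.

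**Regret Benchmark.** Let $F(A)$ be the expected reward of $A$, and let $R_T=\sum_t[\max_AF(A)-F(A_t)]$. Define
$$\delta(\epsilon)=\max\{\sqrt\epsilon,\,M^{-1/2}\},\qquad \Delta_T=\min\{(M/T)^{2/5},\,M^{3/4}T^{-1/2}\}.$$
The claimed minimax rate is $T\Delta_T$. These quantities satisfy
$$T=\frac{M}{\delta(\Delta_T)\,\Delta_T^2}.\tag{1}$$

**Conventions.** Let $L=\log(2T)$ and $\kappa=c_0L^{-4}$, where $c_0>0$ is a sufficiently small constant depending on $\bar a$. The symbol $\lesssim$ hides constants that depend only on $\bar a$ and not on $c_0$. The symbol $\widetilde O$ also hides fixed powers of $1/\kappa$. For a vector $u$, write $u(S)=\sum_{j\in S}u_j$.

The algorithm forms $O(ML^2)$ estimates, each with failure probability $O(T^{-4})$ under Bernstein's inequality. Sections 4–6 are stated on the *good event* that none fails, which has probability $1-O(1/T)$. If a step becomes undefined outside this event, the algorithm acts arbitrarily.

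## 3 ORACLE POLICY AND RANDOMIZED ADMISSION

To *play* $x\in[0,1]^M$ is to admit each device $j$ independently with probability $x_j$. The *reach* of $j\in[M]\cup\{0\}$ and the service probability of $j\in[M]$ are
$$\rho_j(x)=\prod_{i\succ j}(1-a_ix_i),\qquad w_j(x)=\rho_j(x)a_jx_j .$$
Thus $F(x)=\sum_jw_j(x)\theta_j$. Let $V_j(x)$ be the expected reward given that the outcome ranks below $j$. The gradient of $F$ has coordinates
$$g_j(x)=\rho_j(x)\,a_j\,(\theta_j-V_j(x)).$$
Backward induction gives the oracle $x_j^\star=\mathbf 1\{\theta_j>V_j(x^\star)\}$, which maximizes $F$ and every $V_j$. Put
$$\alpha_j=a_j(\theta_j-V_j(x^\star)),\qquad G(x)=F(x^\star)-F(x),\qquad d(x,y)=\sum_ja_j|x_j-y_j|.$$

**Lemma 1.** *The following hold for all admission vectors.*

*(a) $F(y)-F(x)=\sum_j\frac{\rho_j(y)}{\rho_j(x)}(y_j-x_j)g_j(x)$, and $G(y)=\sum_j\rho_j(y)|y_j-x_j^\star||\alpha_j|$.*

*(b) $|g_j(x)-\rho_j(x)\alpha_j|\le a_jG(x)/(1-\bar a)$.*

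*(c) $|\log\rho_j(y)-\log\rho_j(x)|\le d(x,y)/(1-\bar a)$.*

*(d) Given vectors $y^k$ and convex weights $\lambda_k$, define their mixture by*
$$y_j=\frac{\sum_k\lambda_k\rho_j(y^k)y^k_j}{\sum_k\lambda_k\rho_j(y^k)}.$$
*Then $\rho_j(y)$, $\rho_j(y)y_j$ and $G(y)$ are the corresponding weighted averages. Coordinates on which all $y^k$ agree are preserved.*

## 4 COARSE PRIORITY LEARNING

The first phase spends $\widetilde O(M)$ slots on a rough model. This model need only predict ratios of reach probabilities. Proofs are in Appendix B.

**Lemma 2 (Activation estimates).** *In $\widetilde O(M)$ slots one can compute $\hat a$ such that, for every $j$, either $|\hat a_j-a_j|\le\kappa a_j$, or $\hat a_j=0$ and $a_j\le\kappa/M$.*

**A Thinning Comparator.** Suppose that $x\le x'$ coordinatewise. The ratio
$$\frac{w_j(x)/x_j}{w_j(x')/x_j'}=\frac{\rho_j(x)}{\rho_j(x')}$$
does not involve $a_j$, and it increases down the order. One experiment therefore locates all devices at once. We say that a pair is *certified* when the procedure has declared its order.

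**Lemma 3.** *Play each of $x\le x'$ for $n$ slots. Let $v=x'-x$ and*
$$\sigma_j=\sqrt{\frac{C_0L}{n\min\{w_j(x),w_j(x')\}}},$$
*where $C_0$ is a large absolute constant. One can certify pairs, all correctly, so that every uncertified pair $i\succ j$ with $\sigma_i,\sigma_j\le1$ satisfies*
$$\sum_{i\succeq l\succeq j}\hat a_lv_l\le2(\sigma_i+\sigma_j),\qquad \sum_{i\succeq l\succeq j}a_lv_l\le4(\sigma_i+\sigma_j)+\frac1M .$$

Applying the comparator recursively produces an order $\hat\succ$. Let $\hat\rho$ denote reach in the model $(\hat a,\hat\succ)$, again with outcome $0$ last.

**Theorem 1 (Coarse model).** *In $\widetilde O(M)$ slots one can compute $\hat\succ$ with the following property. Let $x,y$ be any vectors for which $\kappa D$ is below a small constant, where $D=d(x,y)+L$. For $j\in[M]\cup\{0\}$, put $\ell_j=\rho_j(y)/\rho_j(x)$ and $\hat\ell_j=\hat\rho_j(y)/\hat\rho_j(x)$, and let $\mu=\max_j\ell_j$. Then*
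$$\mu/2\le\max_j\hat\ell_j\le2\mu,\qquad \sum_{j\in[M]}a_j|y_j-x_j|\,|\hat\ell_j-\ell_j|\lesssim\kappa D^2\mu .$$

## 5 ESTIMATING THE DECISION SENSITIVITY OF EACH DEVICE

Define the known quantities
$$s_j=2\hat a_j+\kappa/M,\qquad q_j=\frac{\kappa}{4Ms_j}.$$
Then $a_j\le s_j\le3a_j+\kappa/M$, $q_j\le1/4$ and $\sum_js_jq_j=\kappa/4$. A *subprobability vector* is a nonnegative vector with sum at most one.

**Theorem 2 (Gradient estimation).** *Let $\epsilon\in(0,1]$, $\delta=\delta(\epsilon)$ and $U\subseteq[M]$. Suppose that $x_j\in[q_j,1-q_j]$ for $j\in U$. There is a procedure that returns $\hat g_j$ and $r_j$ satisfying*
$$|\hat g_j-g_j(x)|\le r_j\le\epsilon(a_j+e_j)\qquad(j\in U)$$
*for some subprobability vector $e$. It plays $x/2$ for $\widetilde O(M/(\delta\epsilon))$ slots. The number of its other slots is between $M/(\delta\epsilon^2)$ and $\widetilde O(M/(\delta\epsilon^2))$. In those slots it plays vectors $y$ that agree with $x$ outside $U$ and have $d(x,y)\le1$.*

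Only the slots spent at $x/2$ will be expensive. They locate each device that is not very rarely served to within a window of service probability about $\delta$. For $\epsilon\ge1/M$, we then thin the devices of $U$ to narrow these windows. For $\epsilon<1/M$, we measure the effect of each device on the outcomes in its own window, where the noise is small. Appendix C gives the procedure and its proof.

## 6 THINNING-BASED PRIORITY AND REWARD LEARNING

The algorithm keeps a target gap $\Delta$, a set $U$ of undecided devices and a vector $x$. Let $\mathcal F(U)$ be the set of vectors that respect the decisions already made outside $U$.

A small gradient does not by itself imply a small gap, since admitted devices can screen a better part of the order. Each epoch therefore also chooses the next vector to have nearly the largest reach, at every position, among near-optimal vectors.

**Algorithm 1: Thinning-Based Admission**

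Compute $(\hat a,\hat\succ)$. Set $\Delta=1$, $U=[M]$ and $x=q$. Repeat the following epoch until the horizon ends.

1. *Estimate.* Apply Theorem 2 to $(x,U)$ with $\epsilon=\kappa\Delta$.
2. *Decide.* Let $C_a=1+1/(1-\bar a)$. If $j\in U$ has $|\hat g_j|>r_j+C_a\Delta s_j$, permanently set its admission to $\mathbf 1\{\hat g_j>0\}$. Let $U'$ be the remaining devices.
3. *Plan.* Let $y^{\rm off}\in\mathcal F(U')$ reject all of $U'$, and let $\tau=(\Delta/100)^2$. Define
$$\hat F(y)=\sum_{j\in U}\frac{\hat\rho_j(y)}{\hat\rho_j(x)}(y_j-x_j)\hat g_j,\qquad \mathcal Y=\{y\in\mathcal F(U'):\hat\rho_0(y)\ge\tau\hat\rho_0(y^{\rm off})\},$$
$$\mathcal N=\{y\in\mathcal Y:\hat F(y)\ge\max_{\mathcal Y}\hat F-\Delta/8\}.$$
4. *Cover.* For each $k=0,\dots,\lceil\log_2(1/\tau)\rceil$, find the last $j\in[M]\cup\{0\}$ in $\hat\succ$ for which some $y^k\in\mathcal N$ has $\hat\rho_j(y^k)\ge2^{-k}\hat\rho_j(y^{\rm off})$. Let $z$ be the equal-weight mixture of these $y^k$ in the model $(\hat a,\hat\succ)$.
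5. *Update.* Obtain $x'$ by clipping $z_j$ to $[q_j,1-q_j]$ for $j\in U'$. Replace $(\Delta,U,x)$ by $(\Delta/2,U',x')$.

The variables $\hat\rho_j(y)$ and $\hat\rho_j(y)y_j$ range over a polytope. In these variables $\hat F$ is linear, and $\mathcal Y$ and $\mathcal N$ are polytopes. Steps 3 and 4 therefore reduce to $O(ML)$ linear programs with $O(M)$ variables and constraints.

## 7 PERFORMANCE ANALYSIS

**Theorem 3 (Upper bound).** *In the model of Section 2, Algorithm 1 satisfies*
$$\mathbb E[R_T]=\widetilde O\big(\min\{M^{2/5}T^{3/5},\,M^{3/4}T^{1/2}\}\big).$$

An epoch at gap $\Delta$ lasts about $M/(\delta(\Delta)\Delta^2)$ slots and costs about $M/(\delta(\Delta)\Delta)$. Equation (1) then gives the rate. The proof is in Appendix D, which also establishes the following comparison.

**Corollary 1 (Known order).** *If $\succ$ is known, while $a$ and $\theta$ remain unknown, regret $\widetilde O(\sqrt{MT})$ is achievable.*

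**Minimax Lower Bound.** The upper bound cannot be improved beyond logarithmic factors.

**Theorem 4 (Lower bound).** *There is an absolute $c>0$ such that, for all $T\ge M\ge2$, every algorithm has an instance on which*
$$\mathbb E[R_T]\ge c\min\{M^{2/5}T^{3/5},\,M^{3/4}T^{1/2}\}.$$
*This holds even with known deterministic rewards, $p_j=1$ and $\sum_ja_j\le3/8$.*

The instance has about $1/\beta$ zones. Each contains a valuable *anchor* of activation $\beta$ and about $k=M\beta$ *test devices* of activation about $h$. A test device should be admitted exactly when it ranks below its anchor. In that case its activation is raised just enough to cancel the anchor's screening. Table 1 interprets the three terms of the resulting divergence bound. The proof is in Appendix E.

Table 1: The three experiments in the hard instance, when run in all zones at once. Constants are omitted.

| Experiment | Regret per slot | Information per slot on one test device |
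|---|---|---|
| Reject the anchors | $1$ | $h\beta^2$ |
| Thin the test devices | $kh$ | $k^2h^3$ |
| Randomize each test device and watch its anchor | $kh$ | $h^2\beta$ |

## 8 CONCLUSION

We determined, up to logarithms, the minimax regret of stationary ex-ante admission with all parameters unknown and activations bounded away from one. A full recovery of the order is unnecessary, but the part that must be learned still has a polynomial cost.

We have not optimized the logarithmic factors. Activations arbitrarily close to one, constrained admission sets and time-varying demand probabilities are outside our analysis. Anonymous (2027) allow time-varying demand probabilities with known gates, so neither model contains the other.

## A RELATED WORK

**Random consideration and assortment learning.** Manzini & Mariotti (2014) identify the RCS order from the effect of removing an alternative. Lemma 3 is a simultaneous, finite-sample form of this idea. Gallego & Li (2024) study estimation and offline optimization. The closest online work is Lu (2023), which, as described by Anonymous (2027), treats unknown attention probabilities and an unknown order by explore-then-commit. Li et al. (2025) use explore-then-commit for the more general Markov chain choice model. We know of no published matching bounds for the RCS problem.

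**Logit and cascade models.** With known revenues, multinomial logit bandits have regret $\widetilde O(\sqrt{MT})$ under a capacity constraint (Agrawal et al., 2019) and $\Theta(\sqrt T)$ without one (Chen et al., 2018). Theorem 4 shows that the unconstrained RCS problem is polynomially harder. In cascading bandits (Kveton et al., 2015; Vial et al., 2022), the learner chooses the order, so rank and activation are not confounded.

**Sources of the tools.** The principle of resolving only relevant priority relations is due to Anonymous (2027). Lemma 1(a) is the performance difference identity of Kakade & Langford (2002), and Lemma 1(d) is the usual mixing of occupancy measures (Puterman, 1994). Choosing a low-regret policy that covers its competitors follows Agarwal et al. (2014; 2020). Multistage refinement of a noisy order appears in Mao et al. (2018). Appendix C.3 uses a score-function estimator with a baseline (Williams, 1992), and Appendix E uses Assouad's method (Tsybakov, 2009).

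## B PROOFS FOR THE ORACLE AND THE COARSE MODEL

### B.1 Proof of Lemma 1

For (a), replace the coordinates of $x$ by those of $y$, one at a time from the highest priority down. The replacement at $j$ changes $F$ by $\rho_j(y)a_j(y_j-x_j)(\theta_j-V_j(x))$. Summing gives the first identity, and taking $x=x^\star$ gives the second.

For (b), replacing $x$ by $x^\star$ below $j$ gains $\rho_j(x)(1-a_jx_j)(V_j(x^\star)-V_j(x))$. This gain lies in $[0,G(x)]$.

Part (c) follows by bounding the derivative of $\log(1-u)$ on $[0,\bar a]$. For (d), induct down the order. The reach following $j$ is $\rho_j-a_j\rho_jy_j$, and $F$ is linear in the products $\rho_jy_j$. □

### B.2 Proof of Lemma 2

Use stages $k=0,\dots,\lceil\log_2(M/\kappa)\rceil$. At the start of stage $k$, every remaining device has $a_j\le2^{-k}$.

Split these devices into groups of size $\lceil\kappa2^{k-1}\rceil$, with one possibly smaller group. Admit each group for $\lceil C2^kL/\kappa^2\rceil$ slots, where $C$ is a large constant. Each member has reach at least $1-\kappa/2$. Its service frequency $f_j$ is within $\kappa2^{-k}/16$ of its service probability.

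If $f_j\ge2^{-k}/4$, set $\hat a_j=f_j$ and remove $j$. In this case $a_j\ge2^{-k}/8$, so $|\hat a_j-a_j|\le\kappa a_j$. Otherwise $a_j\le2^{-k-1}$. Set $\hat a_j=0$ for the final survivors. Each stage takes $\widetilde O(M+2^k)=\widetilde O(M)$ slots. □

### B.3 Proof of Lemma 3

Define
$$u_j=\log\frac{\rho_j(x)}{\rho_j(x')}=\sum_{l\succ j}\lambda_l,\qquad \lambda_l=\log\frac{1-a_lx_l}{1-a_lx'_l}\ge a_lv_l\ge\tfrac12\hat a_lv_l .$$
Bernstein intervals for $w_j(x)$ and $w_j(x')$ give an interval $[u_j^-,u_j^+]$ containing $u_j$. For large $C_0$, its length is at most $\sigma_j$ whenever $\sigma_j\le1$. If $x_j=0$, use the whole real line.

Certify $i\succ j$ when $u_i^+<u_j^-+\frac12\hat a_jv_j$. This is correct, because $j\succ i$ would imply $u_i\ge u_j+\lambda_j$. If a true relation $i\succ j$ is uncertified and $\sigma_i,\sigma_j\le1$, then
$$\sum_{i\succeq l\succ j}a_lv_l+\tfrac12\hat a_jv_j\le\sigma_i+\sigma_j .$$
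The two claims follow from $\hat a_l\le2a_l$ and $a_j\le2\hat a_j+1/M$. □

### B.4 Proof of Theorem 1

**The recursion.** Start from $S=[M]$. At a nonempty node $S$ of size $m$, discard the devices with $\hat a_j<\kappa/m$. Their total activation is at most $2\kappa$.

On the remaining set $S'$, put $x'_j=\kappa/(m\hat a_j)$, and put $x'_j=0$ elsewhere. Apply Lemma 3 to $x'/2$ and $x'$ with $n=\lceil CmL/\kappa^5\rceil$. Each member of $S'$ has service probability $\gtrsim\kappa/m$, so $\sigma_j\le\kappa^2/8$ for large $C$. Since $\hat a_jv_j=\kappa/(2m)$, the ranks in $S'$ of an uncertified pair differ by less than $\kappa m$.

If $\kappa m\le1$, all pairs in $S'$ are certified and the node stops. Otherwise, let $\hat r_j$ count the members of $S'$ certified above $j$ at this node. It is within $\kappa m$ of the true count, and uncertified pairs have $|\hat r_i-\hat r_j|\le2\kappa m$. Recurse on
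$$\{j\in S':\hat r_j\le(\tfrac12+2\kappa)m\}\quad\text{and}\quad\{j\in S':\hat r_j\ge(\tfrac12-2\kappa)m\}.$$
Each child has size at most $(\frac12+4\kappa)m$. The depth is therefore $O(L)$, and every level has total size at most $(1+8\kappa)^{O(L)}M=O(M)$. The recursion takes $\widetilde O(M)$ slots. Let $\hat\succ$ extend all certified relations.

**Inversions.** Call a pair *inverted* if $\succ$ and $\hat\succ$ disagree on it. Fix $j$. Follow the first child when $\hat r_j\le m/2$ and the second child otherwise, until $j$ is discarded or the recursion stops. The chosen child contains every member of $S'$ not certified against $j$.

Suppose that $i$ is inverted with $j$ and $\hat a_i\le\hat a_j$. The pair is never certified, and $j$ cannot be discarded before $i$. Hence $i$ is discarded on this path. It follows that
$$a(\{i:\ i\text{ is inverted with }j,\ \hat a_i\le\hat a_j\})\le\eta,\qquad\text{where }\eta\lesssim\kappa L.\tag{2}$$
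Charging each inverted pair to its member with larger $\hat a$ gives, for $u\in[0,1]^M$,
$$\sum_{\{i,j\}\text{ inverted}}a_iu_i\,a_ju_j\le\eta\sum_ja_ju_j.\tag{3}$$

Next let $P$ be an initial segment of one order and $Q$ an initial segment of the other. Every pair in $(P\setminus Q)\times(Q\setminus P)$ is inverted. Apply (2) to the member of $P\triangle Q$ with largest $\hat a$. It shows that $a(P\setminus Q)\le\eta$ or $a(Q\setminus P)\le\eta$.

Given $P$, choose the shortest $Q$ with $a(P\setminus Q)\le\eta$. If $Q$ is nonempty, its last element lies in $P$. The preceding alternative, applied with this element removed, gives $a(Q\setminus P)\le\eta$. Thus every initial segment $P$ of either order has a partner $Q$ in the other with
$$a(P\triangle Q)\le2\eta.\tag{4}$$

**Reach ratios.** Let $\phi_i(b)=\log\frac{1-by_i}{1-bx_i}$. For $0\le b\le(1+\bar a)/2$ we have $|\phi_i'(b)|\lesssim|y_i-x_i|$. By Lemma 2, any sets $P,Q$ satisfy
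$$\Big|\sum_{i\in P}\phi_i(a_i)-\sum_{i\in Q}\phi_i(\hat a_i)\Big|\lesssim\kappa D+\sum_{i\in P\triangle Q}a_i|y_i-x_i|.\tag{5}$$
The numbers $\log\ell_j$ and $\log\hat\ell_j$ are exactly these sums over initial segments. By (4), their maxima differ by $O(\kappa D)$, which proves the first claim.

Consequently $|\hat\ell_j-\ell_j|\le2\mu|\log\hat\ell_j-\log\ell_j|$. Apply (5) to the sets of devices above $j$ in the two orders. Multiply by $a_j|y_j-x_j|$ and sum over $j$. Inequality (3) bounds the result by $O(\mu(\kappa D^2+\eta D))=O(\kappa D^2\mu)$. □

## C PROOF OF THEOREM 2

It suffices to obtain the error bound with $K\epsilon$ in place of $\epsilon$, for a known $K=\widetilde O(1)$. We can then run the procedure at accuracy $\epsilon/K$. Ignoring integer rounding, set
$$n=\frac{M}{\delta\epsilon},\qquad N=\frac{M}{\delta\epsilon^2}.$$
Write $\rho_j,w_j,g_j$ for their values at $x$, and put $b_j=\rho_ja_j$. We repeatedly use $\epsilon\le\delta^2$, $1/M\le\delta^2$ and $1/q_j=\widetilde O(Ms_j)$.

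### C.1 Global Thinning

Apply Lemma 3 to $x/2$ and $x$, with $n$ slots each. Since $w_i(x/2)\ge w_i/2$, its conclusion holds with
$$\sigma_i=\sqrt{2C_0L/(nw_i)} .$$
For $j\in U$, let the *window* $W_j$ contain the other devices not yet certified against $j$ during this call. Let $B_j$ contain outcome $0$ and the devices certified below $j$. Put $\omega_j=w(W_j)$. We need three facts.

First, if $j\in U$, $a_j>0$ and $\sigma_j\ge\delta$, then
$$b_j\sigma_j=\frac{2C_0L}{n\sigma_jx_j}\le\frac{2C_0L}{n\delta q_j}=\widetilde O(\epsilon s_j).\tag{6}$$

Second, if $\max\{\sigma_j,\delta\}\le\sigma\le1$, then
$$w(\{i\in W_j:\sigma_i\le\sigma\})\lesssim\rho_j\sigma.\tag{7}$$
Indeed, Lemma 3 places these devices in an interval around $j$ on which $\sum_la_lx_l\lesssim\sigma$. Reach is $O(\rho_j)$ throughout this interval.

Third, the devices with poor precision have little total mass:
$$w(\{i:\sigma_i>\delta\})\le\frac{2C_0LM}{n\delta^2}\lesssim L\delta.\tag{8}$$

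### C.2 A Plug-In Estimate

Let $P_j=\Pr_x(I\in B_j\cup W_j)$ and $m_j=\mathbb E_x[X\mid I\in B_j\cup W_j]$. The conditioning event contains all outcomes below $j$, together with extra probability at most $\omega_j$. Therefore $P_j\ge(1-\bar a)\rho_j$ and
$$|g_j-b_j(\theta_j-m_j)|\le t_j:=\frac{b_j\omega_j}{P_j},\qquad t_j\le\min\Big\{b_j,\frac{a_j\omega_j}{1-\bar a}\Big\}.\tag{9}$$

Play $x$ for $N$ fresh slots. Estimate $b_j$ and $b_j\theta_j$ by averaging $\mathbf 1\{I=j\}/x_j$ and $X\mathbf 1\{I=j\}/x_j$. These variables have variance $\widetilde O(Ms_j^2)$ and range $\widetilde O(Ms_j)$. Since $N\ge M/\epsilon^2$, both errors are $\widetilde O(\epsilon s_j)$.

Estimate $m_j$ and $\omega_j/P_j$ by empirical conditional means, using zero if there are no samples. Their errors are $\widetilde O((N\rho_j)^{-1/2})$, which become $\widetilde O(\epsilon a_j)$ after multiplication by $b_j$.

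Thus both $b_j(\theta_j-m_j)$ and $t_j$ are known to within $\widetilde O(\epsilon s_j)$. We obtain computable $\hat g_j,r_j$ with
$$|\hat g_j-g_j|\le r_j\le t_j+\widetilde O(\epsilon s_j).\tag{10}$$
If $\sigma_j>1$, then (6) and (9) already give $t_j=\widetilde O(\epsilon s_j)$. This includes $a_j=0$, for which $t_j=0$. It remains to treat devices with $\sigma_j\le1$.

### C.3 The Case $\epsilon<1/M$

Here $\delta=M^{-1/2}$. Perform C.2, and let $c_j$ be its average reward over slots with $I\in B_j$, or zero if there are none. The empirical mean of $(X-c_j)\mathbf 1\{I\in B_j\}$ vanishes. Concentration of $X\mathbf 1\{I\in B_j\}$ and $\mathbf 1\{I\in B_j\}$ then gives
$$\big|\mathbb E_x[(X-c_j)\mathbf 1\{I\in B_j\}]\big|=\widetilde O(N^{-1/2}).$$

Now split $g_j=\partial_j\mathbb E_x[X-c_j]$ by outcome, holding $c_j$ fixed. Outcomes certified above $j$ contribute zero. Outcomes in $B_j$ have probabilities proportional to $1-a_jx_j$, so together they contribute $\widetilde O(\epsilon a_j)$. The remaining contribution is the mean of
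$$Y_j=(X-c_j)\,\mathbf 1\{I\in W_j\cup\{j\}\}\,\frac{\mathbf 1\{j\in A\}-x_j}{x_j(1-x_j)} .$$
Conditioning on the admission of $j$ increases any other service probability by a factor of at most $1/(1-\bar a)$. Hence $\mathbb E Y_j^2\lesssim(\omega_j+a_j)/q_j$ and $|Y_j|\le1/q_j$.

Average $Y_j$ over $N$ further slots at $x$, simultaneously for all $j\in U$. Using $s_j\ge\kappa\delta^2$, the resulting error is
$$\widetilde O\big(\epsilon s_j+\epsilon\sqrt{\delta\omega_js_j}\big)=\widetilde O\big(\epsilon s_j\sqrt{1+\omega_j/\delta}\big).\tag{11}$$
This bound is computable, because $\omega_j$ is known to within $\widetilde O(N^{-1/2})\le\widetilde O(\delta)$. For each device, keep the estimate with the smaller error bound.

By (7) and (8), $\omega_j\lesssim L\delta+\rho_j\sigma_j$. If $\rho_j\sigma_j\le\delta$, then (11) is $\widetilde O(\epsilon s_j)$. Otherwise $\sigma_j>\delta$, and (9) and (6) give $t_j\lesssim Lb_j\sigma_j=\widetilde O(\epsilon s_j)$. In both cases $r_j=\widetilde O(\epsilon(a_j+1/M))$, as required.

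### C.4 The Case $\epsilon\ge1/M$

Here $\delta=\sqrt\epsilon$. We make passes over a shrinking set $S$, initially $U$. In each pass, put $v=1/(2\max\{1,s(S)\})$. Define $x^\pm$ to equal $x$ outside $S$, and set
$$x^-_j=(1-v)x_j,\qquad x^+_j=x_j^-+v\qquad(j\in S).$$
Then $d(x,x^\pm)\le1/2$, so $w_i(x^\pm)\gtrsim w_i$ by Lemma 1(c). Apply Lemma 3 to $x^-$ and $x^+$ with a sufficiently large constant times $N$ slots. Its precision for device $i$ is then at most $\sqrt\epsilon\,\sigma_i$. Update the windows and perform C.2.

We claim that
$$\sum_{j\in S}t_j=\widetilde O(\epsilon\max\{1,s(S)\}).\tag{12}$$
Devices with $\sigma_j>1$ were handled in C.2. For the other $j\in S$, let
$$W'_j=\{i\in W_j:\sigma_j\le\max\{\sigma_i,\delta\}\}.$$
If $W_j\setminus W_j'$ is nonempty, then $\sigma_j>\delta$ and its members have $\sigma_i<\sigma_j$. By (7), (9) and (6), they contribute $\widetilde O(\epsilon s_j)$ to $t_j$.

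For the remaining contribution, fix $i$ with $w_i>0$ and put $\zeta_i=\sqrt\epsilon\,\sigma_i+\epsilon$. In the present pass, both $i$ and every $j$ with $i\in W'_j$ have precision at most $\zeta_i$. If $\zeta_i\le1$, apply Lemma 3 to the farthest such $j$ on each side of $i$. Since $1/M\le\epsilon$, this gives
$$v\sum_{j\in S:\ i\in W_j'}a_j\lesssim\zeta_i .$$
If $\zeta_i>1$, the same bound follows from $v\,a(S)\le1/2$. Exchanging the sums and using $\sum_i\sqrt{w_i}\le\sqrt M$, we get
$$v\sum_{j\in S}a_j\,w(W_j')\lesssim\sum_iw_i\zeta_i\lesssim\sqrt{\epsilon LM/n}+\epsilon=\widetilde O(\epsilon).$$
Together with (9), this proves (12).

By (10), $\sum_{j\in S}r_j\le K_1\epsilon\max\{1,s(S)\}$ for a known $K_1=\widetilde O(1)$. If $s(S)\le1$, keep all current estimates and stop. Otherwise, keep the estimates with $r_j\le2K_1\epsilon s_j$ and remove those devices from $S$. This at least halves $s(S)$, so there are $O(L)$ passes.

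Devices removed before the last pass have $r_j=\widetilde O(\epsilon(a_j+1/M))$. Those in the last pass have total error bound $\widetilde O(\epsilon)$. This proves the error guarantee. The slot counts and the restrictions on the vectors played follow from the construction. □

## D PROOFS FOR THE REGRET GUARANTEES

### D.1 The Epoch Invariant

An epoch with $\Delta\le\Delta_T$ lasts at least $T$ slots, by Theorem 2 and (1). Every epoch that starts therefore has $\Delta\ge\Delta_T/2$. In particular, $\log(1/\tau)\lesssim L$.

We show that every epoch starts with the following properties, for constants $C_1,C_2$.

- **(I1)** All decisions outside $U$ agree with $x^\star$. Also $x\in\mathcal F(U)$, $x_j\in[q_j,1-q_j]$ on $U$, $\sum_{j\in U}a_jx_j\le C_1L$, and $G(x)\le\Delta$.
- **(I2)** Every $y\in\mathcal F(U)$ with $G(y)\le\Delta$ has $\rho_j(y)\le C_1L\rho_j(x)$ for all $j\in[M]\cup\{0\}$.
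- **(I3)** For some subprobability vector $e$, every $j\in U$ has $\rho_j(x)|\alpha_j|\le C_2L\Delta(a_j+\kappa e_j)$.

They hold initially, since $\rho_j(q)\ge1-\kappa/4$ and $|\alpha_j|\le a_j$. We fix $C_1$, then $C_2$, and finally $c_0$.

Assume the invariant. Mix any $y\in\mathcal F(U)$ with $x^\star$, giving $y$ weight $\Delta/(\Delta+G(y))$. Lemma 1(d) and (I2) yield
$$\mu(y):=\max_j\frac{\rho_j(y)}{\rho_j(x)}\le C_1L\Big(1+\frac{G(y)}\Delta\Big).\tag{13}$$

**Decisions.** Lemma 1(b) gives $|\hat g_j-\rho_j(x)\alpha_j|\le r_j+a_j\Delta/(1-\bar a)$. Hence every new decision is correct, and a newly decided device has $\rho_j(x)|\alpha_j|\ge\Delta a_j$. Lemma 1(a) now implies
$$\sum_{j\in U\setminus U'}a_j|x_j-x_j^\star|\le G(x)/\Delta\le1.\tag{14}$$
For the survivors, Theorem 2 gives a subprobability vector $e'$ with
$$\rho_j(x)|\alpha_j|\le2r_j+2C_a\Delta s_j\lesssim\Delta(a_j+\kappa e_j')\qquad(j\in U').\tag{15}$$
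The constant in (15) does not depend on $C_1$ or $C_2$.

**Accuracy of the surrogate.** If $y\in\mathcal Y$, then $\sum_{j\in U'}\hat a_jy_j\le\log(1/\tau)$, and so
$$\sum_{j\in U'}a_jy_j\le2\log(1/\tau)+\kappa\lesssim L.\tag{16}$$
Together with (I1) and (14), this gives $d(x,y)\lesssim L$, so Theorem 1 applies. By (I3) and Lemma 1(b), $|g_j(x)|\lesssim L\Delta(a_j+\kappa e_j)$ on $U$. Lemma 1(a), Theorem 2 and (13) give
$$\begin{aligned}|\hat F(y)-F(y)+F(x)|&\le\sum_{j\in U}\hat\ell_j|y_j-x_j|r_j+\sum_{j\in U}|\hat\ell_j-\ell_j|\,|y_j-x_j|\,|g_j(x)|\\&\lesssim\mu(y)\,\kappa L\Delta+\mu(y)\,L\Delta(\kappa L^2+\kappa)\\&\lesssim\kappa L^4(\Delta+G(y)).\end{aligned}$$
Put $\hat G=G(x)-\hat F$. For small enough $c_0$, we conclude that
$$|\hat G(y)-G(y)|\le(\Delta+G(y))/100\qquad(y\in\mathcal Y).\tag{17}$$

**Near-optimal vectors.** Given $y\in\mathcal F(U')$ with $G(y)\le\Delta/2$, let $\tilde y$ be the mixture of $y$, $y^{\rm off}$ and $x^\star$ in the true model. Give $y$ weight $1/10$, give $y^{\rm off}$ weight $\Delta/100$, and give the rest to $x^\star$. Then
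$$G(\tilde y)\le\Delta/10,\qquad \rho_j(\tilde y)\ge\rho_j(y)/10,\qquad \rho_0(\tilde y)\ge(\Delta/100)\rho_0(y^{\rm off}).$$
For $\kappa\le1-\bar a$ we have $1-\hat a_j\tilde y_j\ge(1-a_j\tilde y_j)^2$. The last inequality above therefore implies $\tilde y\in\mathcal Y$.

Taking $y=x^\star$ produces a member of $\mathcal Y$ with gap at most $\Delta/100$. By (17), $-0.01\Delta\le\min_{\mathcal Y}\hat G\le0.0201\Delta$. Another application of (17) gives
$$\{y\in\mathcal Y:G(y)\le\Delta/10\}\subseteq\mathcal N\subseteq\{y:G(y)\le\Delta/4\}.\tag{18}$$

**Coverage.** For $y\in\mathcal N$, the ratio $\hat\rho_j(y)/\hat\rho_j(y^{\rm off})$ lies in $[\tau,1]$ and is nonincreasing along $\hat\succ$. Given $y$ and $j$, choose $k$ so that this ratio lies in $[2^{-k},2^{1-k})$. Step 4 ensures $\hat\rho_j(y^k)\ge\hat\rho_j(y)/2$.

There are $O(L)$ values of $k$, so $\hat\rho_j(y)\lesssim L\hat\rho_j(z)$ for all $j$. Also $z\in\mathcal N$, since the constraints are linear under mixing in the estimated model. By (16), $d(y,z)\lesssim L$, and Theorem 1 gives
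$$\rho_j(y)\lesssim L\rho_j(z)\qquad(y\in\mathcal N).\tag{19}$$
The constants in (16) and (19) do not depend on $C_1$ or $C_2$.

**The next state.** Clipping gives $d(x',z)\le\kappa/4$, so it changes each reach by a factor of at most $3/2$. By (18) and (I2), $\rho_j(z)\le C_1L\rho_j(x)$. Lemma 1(a) and (15) then give
$$G(x')\le\frac32\Big(G(z)+\sum_{j\in U'}q_j\rho_j(z)|\alpha_j|\Big)\le\frac{3\Delta}8+O(\kappa L\Delta)\le\frac\Delta2 .$$
With (16), this proves the new (I1).

If $y\in\mathcal F(U')$ has $G(y)\le\Delta/2$, then $\tilde y\in\mathcal N$ by (18). Applying (19) to $\tilde y$ proves the new (I2) for a suitable fixed $C_1$.

Finally, the old (I2) gives $\rho_j(x')\le C_1L\rho_j(x)$. Combining this with (15) proves the new (I3), with $C_2$ a fixed multiple of $C_1$.

### D.2 Proof of Theorem 3

Consider a vector $y$ played during an epoch, other than $x/2$. It lies in $\mathcal F(U)$ and has $d(x,y)\le1$. Lemma 1(a), Lemma 1(c) and (I3) imply
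$$G(y)\lesssim G(x)+\sum_{j\in U}|y_j-x_j|\,\rho_j(x)|\alpha_j|\lesssim L\Delta .$$
Each slot at $x/2$ costs at most one. By Theorem 2, the epoch costs $\widetilde O(M/(\delta(\Delta)\Delta))$.

Sum over the dyadic values $\Delta\ge\Delta_T/2$ and use (1). The total is $\widetilde O(T\Delta_T)$. The initial phase costs $\widetilde O(M)$, and $M\le T\Delta_T$. Failure of the good event contributes $O(1)$ to the expectation. □

### D.3 Proof of Corollary 1

Use the true order as $\hat\succ$. All windows are empty, so $t_j=0$. Appendix C.2 alone gives the error guarantee of Theorem 2 from $\widetilde\Theta(M/\epsilon^2)$ slots at $x$. The invariant is unchanged, each epoch costs $\widetilde O(M/\Delta)$, and every epoch has $\Delta\ge\frac12\sqrt{M/T}$. Summing gives $\widetilde O(\sqrt{MT})$. □

## E PROOF OF THEOREM 4

All constants in this appendix are absolute.

**The hard instances.** Write $\Delta=\Delta_T$ and $\delta=\delta(\Delta_T)$. For a small constant $c_1\le1/8$, set
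$$Z=\max\Big\{1,\Big\lfloor\frac1{2\delta}\Big\rfloor\Big\},\qquad \beta=\frac1{8Z},\qquad k=\Big\lfloor\frac MZ\Big\rfloor-1,\qquad h=\frac{c_1\Delta}{M\delta}.$$
Then $Z\le M/2$, $\beta\asymp\delta$, $k\asymp M\delta$ and $Mh\le1/8$.

There are $Z$ consecutive zones, numbered from the top. Each contains an anchor with activation $\beta$ and reward $1$, and $k$ test devices. Unused devices have activation zero and rank last.

Each test device $j$ has a hidden bit $\xi_j$. If $\xi_j=0$, it ranks above its anchor and has activation $h$. If $\xi_j=1$, it ranks below its anchor and has activation $h'=h/(1-\beta)$. Test devices on the same side of an anchor are ordered by label. The total activation is at most $1/8+2Mh\le3/8$.

Let $v_z=1-(1-\beta)^{Z-z}$. Every test device in zone $z$ has the known reward $(v_{z-1}+v_z)/2$.

**Step 1: the cost of a wrong decision.** If only anchors are admitted, the continuation values just below and just above anchor $z$ are $v_z$ and $v_{z-1}$. They differ by an amount in $[7\beta/8,\beta]$.

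Apply Lemma 1(a) to any suffix of the order, comparing the oracle with this policy. Anchor terms are nonpositive, and each test device contributes at most $2h\cdot\beta/2$. Hence each optimal continuation value exceeds its anchor-only value by at most $Mh\beta\le\beta/8$.

It follows that anchors have $\alpha_j\ge\beta/2$. Test devices have $x_j^\star=\xi_j$ and $|\alpha_j|\ge h\beta/4$. Every reach is at least $1/2$, so
$$G(A)\ge\frac\beta4\,\#\{\text{anchors outside }A\}+\frac{h\beta}8\,\#\{\text{test devices }j:\mathbf 1\{j\in A\}\ne\xi_j\}.\tag{20}$$

**Step 2: the information in one slot.** Compare two instances that differ only in $\xi_j$. If $j\notin A$, their outcome laws agree. Otherwise, let $E$ indicate that the anchor of $j$ is outside $A$. Let $\mathcal C$ be the devices that $j$ crosses when its bit changes. They are the anchor and at most $k$ test devices.

The ratios of outcome probabilities, with $\xi_j=0$ in the numerator, are as follows.

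- Outcomes above both positions of $j$ have ratio $1$.
- Outcomes in $\mathcal C$ have ratio $1-h$, and total probability at most $\beta+2kh$.
- Outcomes below both positions, including $0$, have ratio $(1-h)/(1-h')=1+O(h\beta)$.
- Outcome $j$ has probability at most $2h$ and ratio
$$\frac{1-\beta}{\prod_{l\in\mathcal C\cap A}(1-a_l)}=1+O(kh+\beta E).$$

All ratios are bounded above and below by positive constants. Bounding KL divergence by $\chi^2$ divergence gives, in either direction,
$$D_{\rm KL}\lesssim h^2\beta+k^2h^3+h\beta^2E.\tag{21}$$
The known deterministic rewards and demands add no information.

**Step 3: averaging over the bits.** Draw $\xi$ uniformly, and let $\bar R$ be the expected regret under this prior. By (20), the expected number of rejections of an anchor, averaged over zones, is at most $4\bar R/(\beta Z)=32\bar R$.

Let $\mathbb P_\xi$ be the law of the full history, and let $\xi^{j}$ be $\xi$ with bit $j$ flipped. The chain rule and (21) give
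$$\operatorname*{avg}_{\xi,\,j}D_{\rm KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^j})\lesssim Th^2\beta+Tk^2h^3+h\beta^2\bar R.\tag{22}$$
By (1) and the definition of $\delta$,
$$Th^2\beta\asymp\frac{c_1^2}{M\delta^2}\le c_1^2,\qquad Tk^2h^3\asymp\frac{c_1^3\Delta}{\delta^2}\le c_1^3 .$$
Choose $c_1$ so that these two terms contribute at most $1/4$ to the bound in (22).

If the third term contributes more than $1/4$, then
$$\bar R\gtrsim\frac1{h\beta^2}\gtrsim\frac{M}{\delta\Delta}=T\Delta .$$
Otherwise, the average divergence is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

In any slot, the probabilities of a wrong decision on $j$ under $\xi$ and $\xi^j$ sum to at least one minus their total variation distance. The average error probability is therefore at least $1/4$. By (20),
$$\bar R\ge\frac{h\beta}{8}\cdot\frac{TZk}{4}=\frac{Tkh}{256}\gtrsim T\Delta .$$
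In both cases, some instance has expected regret at least a constant times $T\Delta_T$. □
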